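# Conditionally optimal complexity bounds for minimizing the generalized Fischer–Burmeister merit function of a linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Fischer–Burmeister merit function of a linear complementarity problem has a Lipschitz continuous and semismooth gradient. We ask whether its structure allows a better global running time than Lipschitz continuity alone. Under a gradient inequality with condition number κ, steepest descent takes time proportional to κ², up to polynomial factors. We prove that no algorithm has a smaller exponent, even with full access to the data, assuming the unproved hypothesis that verifiable lines cannot be shortcut. The hard problems have a unique solution, no other stationary point, and bounded level sets. Under a row-wise nonsingularity condition on a level set, which every P-matrix satisfies, we give a descent method whose running time is unconditionally linear in κ. Under the same hypothesis, this exponent is optimal for the class defined by that condition. No lower bound is claimed for P-matrices.

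**Keywords** Complementarity · Merit function · SC¹ function · Descent method · Computational complexity

## 1 Introduction

Given an affine map $F(x)=Mx+q$ on $\mathbb R^n$, the linear complementarity problem (LCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

A standard approach is to minimize a merit function. Fix an integer $p\ge2$ and put

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad \Phi_p(x)=\big(\phi_p(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_p=\tfrac12\|\Phi_p\|^2 .$$

The zeros of $\Psi_p$ are the solutions of (1). The case $p=2$ is the Fischer–Burmeister function [10], and the extension to other $p$ appears in [17].

Chen [5] showed that the gradient of $\frac12\phi_p^2$ is Lipschitz continuous and semismooth, and discussed the almost smoothness of $\Phi_p$. He closed by proposing that Newton methods for SC¹ and LC¹ minimization be applied to $\Psi_p$. Lipschitz continuity gives a global rate for steepest descent, whereas semismoothness is used to obtain local rates for Newton methods. We study whether any method can turn the additional structure into a better global rate. The answer depends on what is assumed about the problem.

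**Definition 1.1** Let $\kappa\ge1$, $x^0\in\mathbb R^n$, and $\|d\|_M=\max\{\|d\|_\infty,\|Md\|_\infty\}$.

- Condition **(G)** holds if $\|\Phi_p(x)\|\le\kappa\|\nabla\Psi_p(x)\|$ for all $x\in\mathbb R^n$.
- Call a matrix $V$ *admissible at $x$* if, for each $i$, its $i$th row is a subgradient of the convex function $\Phi_{p,i}$ at some point $x^{(i)}$ with $\|x^{(i)}-x\|_M\le\|\Phi_p(x)\|_\infty$. Condition **(R)** holds if $\|d\|_M\le\kappa\|Vd\|_\infty$ for all $d$, whenever $V$ is admissible at a point $x$ with $\|\Phi_p(x)\|_\infty\le\|\Phi_p(x^0)\|_\infty$.

Condition (G) is Polyak's inequality [16]. It is a quantitative form of the property that every stationary point is a solution. Condition (R) says that the Newton matrices remain uniformly invertible when each row is evaluated at its own nearby point.

**Definition 1.2** Suppose an algorithm is given rational $M,q,x^0,\kappa$ satisfying one of these conditions, and a rational $\varepsilon\in(0,1)$. It *has exponent $e$* under that condition if it finds $x$ with $\Psi_p(x)\le\varepsilon\Psi_p(x^0)$ in time $\kappa^e$ times a polynomial in $\|M\|$ and the bit length of the input.

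Such an algorithm may factor matrices, solve convex programs, or use the data in any other way. If P = NP, exponent zero is attainable, so a lower bound needs a complexity hypothesis. Ours concerns the Sink-of-Verifiable-Line problem [1, 3].

**Definition 1.3** A *verifiable line* is a sequence $u_0,\dots,u_T\in\{-1,1\}^m$ given by $u_0$, by $T$ in binary, and by two Boolean circuits. One accepts $(t,u)$ exactly when $u=u_t$. The other maps $(t,u_t)$ to $u_{t+1}$. The *size* $s$ is the length of this description.

**Hypothesis (H)** There is no $\eta>0$ for which an algorithm finds $u_T$, for every verifiable line, in time $s^{O(1)}T^{1-\eta}$.

The hypothesis is unproved. Its black-box analogue holds, because long random strings can only be discovered one after another. Superpolynomial hardness of the problem follows from cryptographic assumptions [3]. Continuous verifiable delay functions [8] are designed to provide a relaxed form of (H), in which false strings may be accepted but are hard to find.

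We prove the following.

1. Under (G), steepest descent has exponent 2. If (H) holds, no algorithm has a smaller exponent (Theorem 3.1).
2. Under (R), Algorithm 4.1 has exponent 1. If (H) holds, no algorithm has a smaller exponent (Theorem 4.1). The upper bound applies to every P-matrix and every starting point.

Lower bounds matching steepest descent are known in oracle models. See [4] for stationary points, [19] for fixed dimension, and [18] for Polyak's inequality. They do not apply to (1), where $n+1$ evaluations of $F$ reveal all the data.

For explicit problems, the closest work is that of Fearnley, Goldberg, Hollender and Savani [9], who proved that computing a KKT point of a quadratic program is CLS-complete; see also [7]. We borrow from [9] the idea of penalizing the gates of a piecewise linear circuit and reading stationarity as perturbed backpropagation. That reduction uses exponentially decreasing weights, and it gives neither a sharp exponent nor a gradient inequality. Hubáček and Yogev [13] connected verifiable lines with continuous local search. Our hierarchy of checkpoints is modelled on that of Bennett [2].

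Algorithm 4.1 is a convex–concave method. Such methods have been applied to other reformulations of the LCP [15], and our rate resembles that of strategy iteration for discounted games [12].

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. The letter $D$ denotes a diagonal matrix with $0\le D\le I$. We fix an integer $B\ge4$ and write $X\lesssim Y$ for $X\le cs^cY$, where $s$ is the size of the given line and $c$ depends only on $B$. The parameter $W$ introduced later is a sufficiently large polynomial in $s$. The factors hidden in $\lesssim$ do not depend on it.

## 2 Preliminaries

In this section we collect estimates for $\phi_p$ and explain how a computation is written as an LCP. Part (a) of the first lemma is a well-known growth estimate, cf. [17].

**Lemma 2.1** *Every subgradient of $\phi_p$ at $(a,b)$ has the form $-(\alpha,\beta)$ with $0\le\alpha,\beta\le2$ and $\alpha+\beta\ge\frac12$. Call $\theta=\beta/(\alpha+\beta)$ a* slope *at $(a,b)$. Then:*

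(a) *$\phi_p(a,b)$ and $\min\{a,b\}$ have opposite signs, and $\frac12|\min\{a,b\}|\le|\phi_p(a,b)|\le4|\min\{a,b\}|$.*

(b) *If $a<0$, then $\alpha\ge1$. If $a>0$ and $a\ge|b|$, then $\alpha\le(b/a)^2$. The symmetric statements hold for $\beta$.*

(c) *$|\theta-\mathbf 1_{a>b}|\,|a-b|\le4|\min\{a,b\}|$.*

*Proof* A subgradient of the $p$-norm lies in the dual unit ball. Its coordinates therefore lie in $[-1,1]$ and have sum at most $2^{1/p}\le\frac32$. This proves the first assertion. Part (a) follows by integrating in the direction $(1,1)$ from the zero set of $\phi_p$.

Away from the origin, $\alpha=1-\operatorname{sgn}(a)(|a|/\|(a,b)\|_p)^{p-1}$. This is at least 1 for $a<0$. For $a>0$ it equals $1-(1+|b/a|^p)^{-(p-1)/p}\le|b/a|^p$. This gives (b).

For (c), assume by symmetry that $a>b$. The claim is trivial if $a-b<2|b|$. Otherwise $a\ge|b|$ and $a\ge(a-b)/2$, so $1-\theta\le2\alpha\le2|b|/a\le4|b|/(a-b)$. □

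**Lemma 2.2** ([5, Lemma 3.1 and Prop. 3.2]) *The gradient of $\frac12\phi_p^2$ is semismooth and globally Lipschitz continuous. Hence $\Psi_p$ is an SC¹ function, and $\nabla\Psi_p$ has Lipschitz constant $L=L_p(1+\|M\|^2)$, where $L_p$ depends only on $p$.*

The next lemma is Bennett's construction [2], applied to lines as in [1, 3].

**Lemma 2.3** *From a verifiable line of length $T$ one can construct, in polynomial time, a verifiable line of length $T'\lesssim T^{1+\log_B2}$ that also has a predecessor circuit and whose last string contains $u_T$.*

*Proof* By repeating the last string, assume $T=B^k$. We define schedules that modify a set of indices. The schedule $\Sigma_0(t)$ inserts $t+1$. The schedule $\Sigma_j(t)$ runs $\Sigma_{j-1}(t+iB^{j-1})$ for $i=0,\dots,B-1$, and then runs those with $i=B-2,\dots,0$ backwards. Its net effect is to insert $t+B^j$.

Run $\Sigma_k(0)$ from the set $\{0\}$. It has $(2B-1)^k$ moves. Each inserts or deletes an index $t+1$ while $t$ is present, and at most $kB+1$ indices are ever present. The set after $\tau$ moves is computable from the digits of $\tau$ in base $2B-1$. Let the new $\tau$th string list the $u_t$ with $t$ in this set, padded to a fixed length. □

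**Definition 2.1** A *program* with input $y$ is a sequence of *values*, each with a *weight*, of the following kinds:

- a coordinate of $y$, of weight 1;
- an affine combination $c_0+\sum c_iv_i$ of earlier values, of weight $\sum|c_i|\operatorname{wt}(v_i)$;
- a minimum or maximum of $r$ earlier values $v_i$, of weight $r+\max_i\operatorname{wt}(v_i)$.

The program is *light* if its description length and all its weights are $\lesssim1$. The additive constants $c_0$ may be exponentially large.

**Definition 2.2** Fix $y$ and $\delta>0$. An argument of a minimum or maximum is *$\delta$-active* if it is within $\delta$ of the result. A *$\delta$-derivative along $w$* assigns a number $\dot v$ to each value as follows: $\dot y=w$; affine combinations are differentiated as usual; and a minimum or maximum receives any convex combination of the numbers assigned to its $\delta$-active arguments.

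By induction, $|\dot v|\le\operatorname{wt}(v)$ when $\|w\|_\infty\le1$.

Programs can run Boolean circuits. Given values $v_i$ and a threshold $\rho>0$, clip each $v_i$ to $[-\rho,\rho]$, and replace AND, OR and NOT by min, max and negation. We call the result, or a positive multiple of it, a *signal*. Before rescaling, a signal lies in $[-\rho,\rho]$. If all $|v_i|\ge\rho$, it equals $\rho$ times the output of the circuit on the signs of the $v_i$. The weight grows only additively along the circuit.

To pass from a program to an LCP, split all minima and maxima into binary ones and write

$$\max\{v,v'\}=v+(v'-v)_+,\qquad \min\{v,v'\}=v-(v-v')_+ .$$

Introduce a *gate variable* $z_g$ for each positive part with a nonconstant argument. Every value $v$ becomes an affine function $\hat v(y,z)$, and the program becomes

$$z=\ell(y,z)_+,\qquad \ell(y,z)=Az+Cy+c,$$

with $A$ strictly lower triangular. Its unique solution $Z(y)$ satisfies $\hat v(y,Z(y))=v(y)$. The equation says that all the *gate pairs* $(z_g,\,z_g-\ell_g(y,z))$ are complementary.

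**Lemma 2.4** *For a light program the following hold.*

(a) *$\|A\|,\ \|C\|,\ \|\nabla\hat v\|,\ \|(I-DA)^{-1}\|\lesssim1$ for all $D$ and all values $v$.*

(b) *If $|\phi_p|\le\mu$ at every gate pair, then $\|z-Z(y)\|\lesssim\mu$ and $|\hat v(y,z)-v(y)|\lesssim\mu$.*

(c) *Suppose in addition that each $D_{gg}$ is a slope at a point within $\ell_\infty$-distance $\mu$ of the $g$th gate pair. Let $\|w\|_\infty\le1$, $\dot z=(I-DA)^{-1}DCw$ and $\delta>0$. Then some $\delta$-derivative at $y$ along $w$ satisfies $|\langle\nabla\hat v,(w,\dot z)\rangle-\dot v|\lesssim\mu/\delta$ for all values $v$.*

*Proof* Let $S\lesssim1$ bound the weights and the numbers of arguments.

(a) By induction, $\|\nabla\hat v\|_1\le\operatorname{wt}(v)$. This also bounds $A$ and $C$. Now let $\dot z=DA\dot z+\eta$ with $\|\eta\|_\infty\le1$, and consider increments along $(0,\dot z)$. The increment of a binary minimum or maximum is a convex combination of those of its arguments, plus $\pm\eta_g$. Hence each increment is bounded by the corresponding weight, and $\|\dot z\|_\infty\le2S+1$.

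(b) By Lemma 2.1(a), $\eta=z-\ell(y,z)_+$ satisfies $\|\eta\|_\infty\le2\mu$. Moreover $z-Z(y)=D''A(z-Z(y))+\eta$ for some diagonal $0\le D''\le I$. Apply (a).

(c) Write $\ell_g^0=\ell_g(y,Z(y))$. Put $D'_{gg}=\mathbf 1_{\ell_g^0>0}$ if $|\ell_g^0|>\delta/S$, and $D'_{gg}=D_{gg}$ otherwise. The increments along $(w,\dot z')$, where $\dot z'=(I-D'A)^{-1}D'Cw$, form a $\delta$-derivative.

Suppose $|\ell_g^0|>\delta/S$, and let $D_{gg}$ be a slope at $(a,b)$. Then $|\min\{a,b\}|\le3\mu$ and $|a-b-\ell_g^0|\lesssim\mu$. If the latter difference exceeds $\delta/(2S)$, then $1\lesssim\mu/\delta$. If not, Lemma 2.1(c) gives $|D_{gg}-D'_{gg}|\le24S\mu/\delta$. Thus $\|D-D'\|\lesssim\mu/\delta$. The claim follows from (a) and

$$\dot z-\dot z'=(I-DA)^{-1}(D-D')(A\dot z'+Cw).\qquad\square$$

## 3 The complexity of the merit function under a gradient inequality

In this section we encode a line of length $T$ in an LCP that satisfies (G) with $\kappa^2$ close to $T$. We first build a nonnegative piecewise linear function $h$ whose only zero reveals $u_T$, and which has a robust descent direction everywhere else. Its variables are registers that store checkpoints of the line, arranged like the digits of a counter. Checkpoints that cover longer stretches are stored with larger amplitude.

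We may assume that $T=B^k$ with $k\ge1$, and that each $u_t$ begins with the binary code of $t$. Put $R_j=(4B)^j$ and $R=R_{k+1}$, so that

$$R=4B\,T^{1+\log_B4}. \tag{2}$$

The *registers* are the pairs $a=(j,i)$ with $1\le j\le k$ and $1\le i\le B$, together with $*=(k+1,1)$. There are $N=kB+1$ of them. Register $a=(j,i)$ has *level* $j$, amplitude $R_a=R_j$, and a block $y_a\in\mathbb R^m$ of the input $y$. It *holds* the string $\tau$ if $\min_r\tau_ry_{ar}\ge R_a/2$. We add a root $o$ of level $k+2$, which has no variables and always holds $u_0$. Let $y^*$ have block $Ru_T$ at $*$ and zero blocks elsewhere.

The root has the children $(l,1)$ for $l\le k+1$. The registers $*$ and $(j,B)$ have no children. Every other register $(j,i)$ has the children $(j,i+1)$ and $(l,1)$ for $l<j$.

An edge from $a$ to a child $b$ of level $l$ is *correct* if, for some $t$, $a$ holds $u_t$ and $b$ holds $u_{t+B^{l-1}}$. A node is *reached* if a path of correct edges leads to it from $o$. At each level $j$ such a path visits $(j,1),\dots,(j,i_j)$ for some *count* $i_j\ge0$. Its last node holds $u_t$ with $t=\sum_ji_jB^{j-1}$. That node and $t$ determine the counts.

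For a node $a\ne*$, put $l=j+1$ if $a=(j,B)$, and $l=1$ otherwise. If $a$ is reached, its *goal* is the pair $(b,\tau)$ given by

$$b=(l,i),\qquad \tau=u_t,\qquad t=iB^{l-1}+\sum_{j>l}i_jB^{j-1}, \tag{3}$$

with $i=i_l+1$. In the first case $\tau$ is the string held by $a$, which is carried to the next level. In the second it is the successor of that string. Thus a circuit computes the goal from the string held by $a$. If $a'$ is the last node on the path with level at least $l$, then $b$ is a child of $a'$, and this edge is correct whenever $b$ holds $\tau$.

We use two families of signals.

- For each edge from $a$ to a child $b$ of level $l$, the signal $c_{ab}$ has threshold $R_l/2$ and range $[-R_{l+1},R_{l+1}]$. When both nodes hold strings, it equals $R_{l+1}$ if the edge is correct and $-R_{l+1}$ otherwise.
- For $a\ne*$, with $l$ as above, take a register $b$ of level $l$, a coordinate $r$ and a sign $\epsilon$. The signal $g_{abr\epsilon}$ has threshold $R_a/2$ and range $[-2R_l,2R_l]$. When $a$ is reached, it equals $-2R_l$ if the goal of $a$ is $(b,\tau)$ with $\tau_r=\epsilon$, and $2R_l$ otherwise. For $a=o$ it is a constant.

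The rescaling factors are at most $16B$. Define

$$
\begin{aligned}
\sigma_a&=16B\big(\min_r|y_{ar}|-R_a/2\big),\\
\gamma_a&=2R_{l-1}+\frac1{4B}\min_{b,r,\epsilon}\max\{\epsilon y_{br},\,g_{abr\epsilon}\}\qquad(a\ne*),\\
\gamma_*&=4R-e,\qquad e=\max_{r,\ a\ne*}\{\pm(|y_{*r}|-R),\ \pm y_{ar}\}.
\end{aligned}
$$

The value $\sigma_a$ rewards a register for holding its string firmly, and $\gamma_a$ rewards movement toward the goal of $a$. Working from children to parents, put

$$Q_a=\max\big\{\gamma_a,\ \min\{c_{ab},P_b\}\ (b\text{ a child of }a)\big\},\qquad P_a=\min\{\sigma_a,\ R_a+Q_a\}. \tag{4}$$

Finally, let

$$P=Q_o,\qquad E=\max_{a,r}\{0,\ \pm y_{ar}-R_a\},\qquad \Lambda=1+\operatorname{wt}(P),\qquad h=5R-P+\Lambda E.$$

Weights grow additively in (4), so this is a light program, constructible in polynomial time.

**Lemma 3.1** *For every $y$:*

(a) *$\gamma_a\le4R_{l-1}$ for $a\ne*$, and $R_a+Q_a\le(B+5-i)R_j\le R_{j+1}/2$ for every register $a=(j,i)$.*

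(b) *If $h(y)\le4R$, then $*$ holds $u_T$.*

(c) *$0\le h(y)\le5R+2\Lambda E(y)$, and $h(y)=0$ if and only if $y=y^*$.*

*Proof* (a) For one of the two signs, $\epsilon y_{br}\le0$. So the minimum in $\gamma_a$ is at most $2R_l$, which gives the first bound. The second holds at $(j,B)$ and at $*$, where $R_a+Q_a\le5R_a$. It follows for the other registers by induction from (4).

(b) By (a), all arguments of $Q_o$ other than $\min\{c_{o*},P_*\}$ are at most $R/2$. If $h\le4R$, then $P\ge R$, so $\sigma_*>0$ and $c_{o*}>0$. Hence $*$ holds $u_T$.

(c) We have $-E\le\gamma_o\le P\le5R$, which gives the bounds. If $h=0$, then $e=0$, and (b) gives $y=y^*$. Substitution shows that $h(y^*)=0$. □

The following lemma is the main step.

**Lemma 3.2** *Let $y\ne y^*$ and $\delta=h(y)/(1000N\Lambda R)$. There is a $w$ with $\|w\|_\infty\le1$ such that every $\delta$-derivative along $w$ has $\dot h\le-1/(4B)$. Moreover, $y_{ar}+2R\ge E(y)/2$ whenever $w_{ar}<0$.*

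*Proof* Suppose first that $E>2\delta$. Every $\delta$-active argument of $E$ has the form $\epsilon y_{ar}-R_a$ and exceeds $E/2$. Put $w_{ar}=-\epsilon$ for these coordinates and zero elsewhere. Then $\dot E=-1$ and $|\dot P|\le\Lambda-1$. So $\dot h\le-1$, and both assertions hold.

Now suppose that $E\le2\delta$. Lemma 3.1(c) gives $h\le6R$, hence $\delta\le1/(100N)$ and $E\le1$. It follows that $e\le R$. Also, if $a\ne*$ is reached and has goal $(b,\tau)$, then

$$\gamma_a=2R_{l-1}+\frac1{4B}\min_r\tau_ry_{br}\ge\frac{15}{16}. \tag{5}$$

Consider the chains that start at $Q_o$ and descend through (4) along $\delta$-active arguments. A chain passes through at most $4N$ minima and maxima, so the discrepancies along it add up to at most $1/25$.

*Step 1: every chain follows correct edges.* Suppose a chain arrives at $Q_a$ with $a$ reached, and continues to $\min\{c_{ab},P_b\}$. By (5) this argument is positive. Thus $\sigma_b>0$, so $b$ holds a string, and $c_{ab}>0$, so the edge is correct. By Lemma 3.1(a), $c_{ab}$ is not $\delta$-active.

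Consequently every chain ends at some $\sigma_b$ or $\gamma_a$, whose value exceeds $1/2$. Any $\delta$-derivative of $P$ is a convex combination of those of the ends. Assign a *demand* to each chain:

- for an end $\sigma_b$, the register $b$ and the string it holds;
- for an end $\gamma_a$ with $a\ne*$, the goal of $a$;
- for the end $\gamma_*$, the pair $(*,u_T)$.

Each demand has the form (3), with the counts $i_j$, $j>l$, of the chain.

*Step 2: demands on the same register agree.* This is clear for $*$. Let a chain make a demand on $b=(l,i)$ with $l\le k$. Up to an error of $1/25$,

$$P=\sum_{j>l}i_jR_j+(i-1)R_l+v,\qquad v>\tfrac12 .$$

For an end $\sigma_b$ we have $v=\sigma_b\le(B+5-i)R_l+\delta$. For an end $\gamma_a$ we have $v=\gamma_a$ if $l=1$, and $v=BR_{l-1}+\gamma_a$ if $l>1$. In both of these cases,

$$v\le(B+4)R_{l-1}\le R_l/2. \tag{6}$$

Thus $0<P-\sum_{j>l}i_jR_j<R_{l+1}$ for every such chain. The counts $i_j$ with $j>l$ are therefore digits of the number $P$ in base $4B$. They do not depend on the chain, and by (3) neither does the demanded string.

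*Step 3: demands are not yet met.* Let $(b,\tau)$ be the demand of a chain that does not end at $\gamma_*$, and let $b$ have level $l$. We claim that

$$\min_r\tau_ry_{br}<\tfrac34R_l. \tag{7}$$

Otherwise $b$ holds $\tau$ and $\sigma_b\ge R_{l+1}$. By Lemma 3.1(a), $\sigma_b$ is not $\delta$-active, so the chain ends at some $\gamma_a$. Let $a'$ be as defined after (3). The edge from $a'$ to $b$ is correct and $Q_b\ge\gamma_b>0$, so $Q_{a'}\ge R_l$. But the chain passes through $Q_{a'}$, so (6) gives $Q_{a'}\le R_l/2+1/25$. This is a contradiction.

*Step 4: the direction.* Put $\bar y_b=R_b\tau$ for every demand $(b,\tau)$, and $\bar y_b=0$ for the other registers. This is well defined by Step 2. Let $w_{ar}=\operatorname{sgn}(\bar y_{ar}-y_{ar})$ if $|\bar y_{ar}-y_{ar}|>\delta$, and $w_{ar}=0$ otherwise.

By (5) and (7), every end other than $\gamma_*$ has $\delta$-derivative at least $1/(4B)$. The signals in $\gamma_a$ contribute nothing, since their values $\pm2R_l$ are farther than $\delta$ from the minimum in (5).

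If $\gamma_*$ is an end, then $P\ge3R$. All chains then go to $*$, so $\bar y=y^*$ and $e=\|y-y^*\|_\infty$. If $e\le2\delta$, then $h=e+\Lambda E\le4\Lambda\delta<h$, which is impossible. Hence $e>2\delta$ and $\dot\gamma_*=1$.

We conclude that $\dot P\ge1/(4B)$. If $\epsilon y_{ar}-R_a$ is $\delta$-active in $E$, then $\epsilon(\bar y_{ar}-y_{ar})\le\delta$, so $\epsilon w_{ar}\le0$. Thus $\dot E\le0$ and $\dot h\le-1/(4B)$. Finally, $w_{ar}<0$ implies $y_{ar}>-R$, which gives the last assertion. □

We now attach $h$ to the LCP with a coefficient $\lambda$ of order $R^{-1/2}$. At a nearly stationary point this displaces the gates by about $\lambda^2h$, which is within the tolerance of Lemma 3.2.

**Proposition 3.1** *From a verifiable line one can compute, in polynomial time, $M,q,x^0$ and $\kappa$ with $\|M\|\le s^{O(1)}$ and $\kappa^2\le s^{O(1)}T^{1+\log_B4}$ such that:*

(a) *Condition (G) holds.*

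(b) *The LCP has a unique solution $x^*$, which is the only stationary point of $\Psi_p$. Moreover $\|x-x^*\|\le\kappa\|\Phi_p(x)\|$ for all $x$, so the level sets are bounded.*

(c) *$\Phi_p$ is continuously differentiable outside finitely many affine subspaces of codimension two.*

(d) *The string $u_T$ can be read off from any $x$ with $\Psi_p(x)\le\Psi_p(x^0)/400$.*

*Proof* Put $\lambda=1/(W\lceil\sqrt R\,\rceil)$ and $\kappa=W/\lambda$. The variables of the LCP are $x=(y+3R\mathbf 1,\,z)$. Its pairs $(x_i,F_i(x))$ are the gate pairs of the program for $h$ and the $Nm$ *input pairs*

$$(y_i+3R,\ F_0),\qquad F_0=-\lambda\hat h(y,z).$$

The bounds on $\|M\|$ and $\kappa$ follow from Lemma 2.4(a) and (2).

(a) Write $\varphi=\|\Phi_p(x)\|$ and $h=h(y)$, and suppose that

$$\|\nabla\Psi_p(x)\|<\lambda\varphi/W. \tag{8}$$

At the $g$th gate pair, the gradient of $\frac12\phi_p^2$ is $\omega_g(1-D_{gg},D_{gg})$, where $D_{gg}$ is a slope and $|\omega_g|\ge\frac12|\phi_p|$. At the $i$th input pair, denote it by $(\pi_i,-f_i)$. Put $f=\sum_if_i$, so that $|f|\lesssim\varphi$. Then

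$$\nabla_y\Psi_p=\pi+\lambda f\,\nabla_y\hat h-C^\top D\omega,\qquad \nabla_z\Psi_p=\lambda f\,\nabla_z\hat h+(I-DA)^\top\omega. \tag{9}$$

From (8), (9) and Lemma 2.4(a) we get first $\|\omega\|\lesssim\lambda\varphi$ and then $\|\pi\|\lesssim\lambda\varphi$. Let $\mu$ be the largest value of $|\phi_p|$ at a gate pair. Then $\mu\lesssim\lambda\varphi$, and hence $|\hat h-h|\lesssim\lambda\varphi$.

If an input variable $x_i$ is negative, Lemma 2.1 gives $|x_i|\le2|\pi_i|$. So $|\min\{x_i,F_0\}|\le|F_0|+2|\pi_i|$ at every input pair. Summing over all pairs gives $\varphi\lesssim\lambda h+\lambda\varphi$. Since $\lambda\le1/W$, for large $W$ we obtain

$$0<\varphi\lesssim\lambda h,\qquad \mu\lesssim\lambda^2h,\qquad h/2\le\hat h\le2h. \tag{10}$$

In particular $y\ne y^*$ and $F_0<0$. By Lemma 2.1, $\pi\le0$ and $f\ge\lambda h/4$.

Take $\delta$ and $w$ from Lemma 3.2, and put $\dot z=(I-DA)^{-1}DCw$. By (10), $\mu/\delta\lesssim\lambda^2R\le W^{-2}$. For large $W$, Lemma 2.4(c) therefore gives $\langle\nabla\hat h,(w,\dot z)\rangle\le-1/(8B)$. The terms of (9) containing $\omega$ cancel along $(w,\dot z)$, so

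$$\langle\nabla\Psi_p(x),(w,\dot z)\rangle\le\sum_{w_i<0}|\pi_i|-\frac{\lambda^2h}{32B}. \tag{11}$$

If $w_i<0$, then $x_i\ge R+E/2$, and hence $h\lesssim x_i$ by Lemma 3.1(c). For large $W$ this gives $x_i\ge|F_0|$, and Lemma 2.1 yields

$$|\pi_i|\le4|F_0|\,(F_0/x_i)^2\lesssim\lambda^3h .$$

So the right side of (11) is at most $-\lambda^2h/(64B)$ for large $W$. Since $\|(w,\dot z)\|\lesssim1$, we obtain $\lambda\varphi\lesssim\lambda^2h\lesssim\|\nabla\Psi_p(x)\|$. This contradicts (8) for large $W$. None of the requirements on $W$ depends on $x$.

(b) A solution has $z=Z(y)$ and $-\lambda h(y)\ge0$, so $y=y^*$. Conversely, this point is a solution. By (G) there is no other stationary point.

For $\kappa'>\kappa$, the function $\|\Phi_p(\cdot)\|+\|\cdot-x\|/\kappa'$ has a minimizer. By (G), the gradient of $\|\Phi_p\|$ has norm at least $1/\kappa$ away from $x^*$, so that minimizer is $x^*$. Comparing its value with the value at $x$ and letting $\kappa'\downarrow\kappa$ gives the error bound.

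(c) No row $i$ of $M$ is a multiple of the $i$th unit vector. For a gate, $\ell_g$ is a nonconstant function of other variables. For an input, $\hat h$ involves a gate variable because $h$ is not affine. Hence every set $\{x_i=F_i(x)=0\}$ has codimension two.

(d) Let $x^0$ correspond to $y=0$ and $z=Z(0)$. Then $\|\Phi_p(x^0)\|\le20\sqrt{Nm}\,\lambda R$, so $\|\Phi_p(x)\|\le\sqrt{Nm}\,\lambda R$. Some input pair has $|\phi_p|\le\lambda R$, which gives $\hat h\le2R$. By Lemma 2.4(b), $|\hat h-h|\lesssim R/W$. Thus $h\le4R$, and $\operatorname{sgn}y_*=u_T$ by Lemma 3.1(b). □

Part (c) is the dimension requirement in the definition of almost smoothness [5, Def. 3.3].

**Theorem 3.1** *Under (G), steepest descent has exponent 2. If (H) holds, no algorithm has exponent less than 2 under (G). This remains true for $\varepsilon=1/400$ and for problems with properties (b) and (c) of Proposition 3.1.*

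*Proof* Take the step $-\nabla\Psi_p/L$ with an error of at most half its length. By Lemma 2.2 and (G), it decreases $\Psi_p$ by at least $3\|\nabla\Psi_p\|^2/(8L)\ge3\Psi_p/(4L\kappa^2)$. So $O(L\kappa^2\ln(1/\varepsilon))$ steps suffice. Before termination $\|\nabla\Psi_p\|\ge\sqrt{2\varepsilon\Psi_p(x^0)}/\kappa$, so polynomially many digits suffice as well.

By Proposition 3.1, an algorithm of exponent $e<2$ finds $u_T$ in time $s^{O(1)}T^{e(1+\log_B4)/2}$. For large $B$ this contradicts (H). □

Proposition 3.1 itself is unconditional. It also shows that a polynomial-time algorithm under (G) would find the end of every verifiable line in polynomial time.

## 4 A descent method

In this section we show that the exponent drops to one under (R). The method decreases $\|\Phi_p\|_\infty$ and uses the convexity of $\phi_p$. Of the two functions $\Phi_{p,i}$ and $-\Phi_{p,i}$, it keeps the first exactly and linearizes only the second.

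**Algorithm 4.1**

(Step 0) Choose $x^0\in\mathbb R^n$ and $\varepsilon\in(0,1)$, and set $k:=0$.

(Step 1) If $\Psi_p(x^k)\le\varepsilon\Psi_p(x^0)$, stop.

(Step 2) Put $\mu_k=\|\Phi_p(x^k)\|_\infty$, choose $v_i\in\partial\Phi_{p,i}(x^k)$, and form the convex function

$$m_k(d)=\max_i\max\big\{\Phi_{p,i}(x^k+d),\ -\Phi_{p,i}(x^k)-\langle v_i,d\rangle\big\}.$$

(Step 3) In the box $\|d\|_\infty\le\mu_k$, find $d^k$ for which $m_k(0)-m_k(d^k)$ is at least half its largest possible value.

(Step 4) Set $x^{k+1}:=x^k+d^k$ and $k:=k+1$, and return to Step 1.

**Proposition 4.1** *Under (R), $\mu_{k+1}\le(1-\frac1{16\kappa})\mu_k$. Hence Algorithm 4.1 stops after at most $\lceil8\kappa\ln(n/\varepsilon)\rceil$ iterations.*

*Proof* We have $m_k(0)=\mu_k$, and convexity gives $\|\Phi_p(x^k+d)\|_\infty\le m_k(d)$. So the iterates remain in the level set on which (R) is assumed. Fix $\kappa'>\kappa$ and let $\bar d$ minimize $m_k(d)+\|d\|_M/\kappa'$ over $\mathbb R^n$. We claim that $\|\bar d\|_M\ge\mu_k/8$.

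Suppose not. Every function inside the maximum defining $m_k$ is 4-Lipschitz in $\|\cdot\|_M$, so $m_k(\bar d)>\mu_k/2$. The two functions with index $i$ sum to zero at $d=0$, and hence to less than $\mu_k$ at $\bar d$. So at most one of them attains the maximum at $\bar d$.

The optimality condition therefore provides a vector

$$\xi=\sum_i t_i\epsilon_iV_i,\qquad t_i\ge0,\quad\sum_it_i=1,\quad\epsilon_i=\pm1,$$

with $|\langle\xi,d\rangle|\le\|d\|_M/\kappa'$ for all $d$. Here each $V_i$ is a subgradient of $\Phi_{p,i}$ at $x^k$ or at $x^k+\bar d$. The matrix $V$ with rows $V_i$ is admissible at $x^k$. For $d=V^{-1}(\epsilon_1,\dots,\epsilon_n)^\top$ we get $\langle\xi,d\rangle=1$ and $\|d\|_M\le\kappa$. Thus $1\le\kappa/\kappa'$, a contradiction.

Now $m_k(\bar d)\le\mu_k-\|\bar d\|_M/\kappa'$. Shorten $\bar d$ to a vector $d$ with $\|d\|_M=\mu_k/8$. This vector lies in the box of Step 3, and convexity gives $m_k(d)\le\mu_k-\mu_k/(8\kappa')$. Letting $\kappa'\downarrow\kappa$ proves the contraction. The iteration count follows from $\Psi_p(x^k)/\Psi_p(x^0)\le n\mu_k^2/\mu_0^2$. □

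If $M$ is a P-matrix, every matrix $I-D+DM$ is nonsingular, since its determinant is a convex combination of the principal minors of $M$ and the number 1. Hence

$$\chi(M)=\max\{\|d\|_M:\ \|(I-D+DM)d\|_\infty\le1\text{ for some }D\}$$

is finite. Within a factor $\max\{1,\|M\|_\infty\}$, it is the error bound constant of Chen and Xiang [6].

**Corollary 4.1** *If $M$ is a P-matrix, then for all $q$ and $x^0$, Algorithm 4.1 stops after at most $\lceil16\chi(M)\ln(n/\varepsilon)\rceil$ iterations.*

*Proof* By Lemma 2.1, every admissible matrix has the form

$$V=-\operatorname{diag}(\alpha_i+\beta_i)\,(I-D+DM),\qquad \alpha_i+\beta_i\ge\tfrac12. \tag{12}$$

So (R) holds with $\kappa=2\chi(M)$. □

The interior-point bounds of [14] are linear in the handicap of $M$, which can be of order $\chi(M)^2$. For example, $M=\begin{pmatrix}1&t\\0&1\end{pmatrix}$ with $t\ge2$ has $\chi(M)=1+t$ and handicap at least $(t^2-4)/16$. The two bounds are incomparable in general, since monotone matrices have handicap zero.

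We next show that the linear dependence in Proposition 4.1 cannot be improved under (H). Here the level set consists of thin tubes around a curve that traces the line.

**Proposition 4.2** *From a verifiable line one can compute, in polynomial time, a solvable LCP and $x^0,\kappa,\varepsilon$ such that (R) holds, $\|M\|\le s^{O(1)}$, $\kappa\le s^{O(1)}T^{1+\log_B2}$, and $u_T$ can be read off from any $x$ with $\Psi_p(x)\le\varepsilon\Psi_p(x^0)$.*

*Proof* By Lemma 2.3, it suffices to obtain $\kappa\le s^{O(1)}T$ for a line with a predecessor circuit. Put $u_\tau=u_0$ for $\tau<0$ and $u_\tau=u_T$ for $\tau>T$. For real $t$ and $i\in\{0,1\}$, let $\tau_i$ be a nearest integer to $t$ of parity $i$, and let $w_i=1-|t-\tau_i|$. Then $w_0+w_1=1$. The curve is

$$\Gamma(t)=(w_0u_{\tau_0},\,w_1u_{\tau_1})\in\mathbb R^{2m}.$$

We build a light program with inputs $t$ and $y=(y^0,y^1)\in\mathbb R^{2m}$, and analyze it for $-1\le t\le5T$.

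Fix $i$, and let $r$ be least with $2^{r+1}\ge5T+3$. Put $\xi_r=t+3-i$ and $\xi_{j-1}=|\xi_j-2^j|$ for $j=r,\dots,1$. These foldings preserve the distance to $2\mathbb Z$. Hence $\xi_0=1\pm(t-\tau_i)$, $w_i=\min\{\xi_0,2-\xi_0\}$, and $|\xi_j-2^j|\ge w_i$. When $w_i>0$, the signs of the numbers $\xi_j-2^j$ determine $\tau_i$ and the sign in $\xi_0$.

From these numbers and the coordinates of $y^i$, form signals with threshold $1/32$ and range $[-1,1]$. One signal, $c_i$, tests whether $\operatorname{sgn}y^i=u_{\tau_i}$. The others compute $u_{\tau_i}$ and its two neighbours when this test succeeds.

Define $H^i\in[-1,1]^{2m}$ as follows. Its block $i$ consists of the signals for $u_{\tau_i}$, clipped to $[-w_i,w_i]$. Its other block is the sum of the signals for the neighbour at $\xi_0=2$, clipped to magnitude $(\xi_0-1)_+$, and those for the neighbour at $\xi_0=0$, clipped to magnitude $(1-\xi_0)_+$. When the signals are exact and the test succeeds, $H^i=\Gamma(t)$. With $\nu_i=\min_j|y^i_j|$, put

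$$H=\min_i\big\{H^i+16(\tfrac12-w_i)_+\mathbf 1\big\},\qquad G=\max_i\big\{w_i-(\min\{\nu_i,c_i\})_+\big\},$$

where the first minimum is taken coordinatewise. Let $\delta=1/64$. We use two facts.

(i) *If $G\le3/16$, then $H=\Gamma(t)$, and every $\delta$-derivative of $H$ along a direction $(0,\dot y)$ vanishes.* Indeed, an index with $w_i<1/4$ is not $\delta$-active in $H$. An index with $w_i\ge1/4$ has $\nu_i\ge1/16$ and $c_i>0$. So $H^i=\Gamma(t)$, and the clipped coordinates of $y^i$ have $\delta$-derivative zero. Finally, some index has $w_i\ge1/2$.

(ii) *If $\|y-\Gamma(t)\|_\infty\le1/32$, then $G\le1/16$.* Indeed, if $w_i\ge1/16$, then $\nu_i\ge w_i-1/32$ and $c_i=1$.

Let $\lambda=1/(WT)$. The LCP has the variables $(t,\,y+3\mathbf 1,\,\zeta,\,z)$. It consists of the gate pairs and

$$\big(t,\ \lambda(t-T)\big),\qquad \big(y_j+3,\ y_j-\hat H_j\big)\ \ (1\le j\le2m),\qquad \big(\zeta,\ \tfrac18-\hat G-\zeta\big). \tag{13}$$

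Taking $t=T$, $y=\Gamma(T)$, $\zeta=0$ and exact gate values gives a solution. Let $x^0$ be the analogous point with $t=0$. Then $\|\Phi_p(x^0)\|=\|\Phi_p(x^0)\|_\infty=2/W$.

Let $\|\Phi_p(x)\|_\infty\le2/W$, with $W$ large. The minimum of each pair has absolute value at most $4/W$. The first pair in (13) gives $-1\le t\le5T$. The last pair and Lemma 2.4(b) give $G\le3/16$, so $H=\Gamma(t)$ by (i). The middle pairs then give $\|y-\Gamma(t)\|_\infty\lesssim1/W$, so $G\le1/16$ by (ii).

Let $V$ be admissible at $x$, and let $d=(\dot t,\dot y,\dot\zeta,\dot z)$ satisfy $\|Vd\|_\infty\le1$. By (12), $\|(I-D+DM)d\|_\infty\le2$. Write $\dot H$ and $\dot G$ for the increments of $\hat H$ and $\hat G$ along $d$. We bound the parts of $d$ in turn.

- The first row gives $|\dot t|\le2/\lambda$.
- The gate rows, Lemma 2.4(a),(c) and (i) give $\|\dot H\|\lesssim1/\lambda+\|\dot y\|/W$. The middle rows give $|\dot y_j|\le|\dot H_j|+2$. Hence $\|\dot y\|\lesssim1/\lambda$, and then $\|\dot z\|,|\dot G|\lesssim1/\lambda$.
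- The row of $\zeta$ gives $|(1-2\theta)\dot\zeta-\theta\dot G|\le2$. Here $\theta$ is a slope at a pair whose sum is at least $1/32$ and whose minimum has absolute value at most $6/W$. By Lemma 2.1(c), $|1-2\theta|\ge1/2$. So $|\dot\zeta|\lesssim1/\lambda$.

Thus (R) holds with $\kappa\lesssim WT$.

Finally, take $\varepsilon=(16T)^{-2}$. If $\Psi_p(x)\le\varepsilon\Psi_p(x^0)$, then $\|\Phi_p(x)\|\le\lambda/8$. So $x$ is in the level set and $t\ge T-1/4$. An index with $w_i\ge1/2$ then has $\tau_i\ge T$, and $\operatorname{sgn}y^i=u_T$. □

**Theorem 4.1** *Under (R), Algorithm 4.1 has exponent 1. If (H) holds, no algorithm has exponent less than 1 under (R).*

*Proof* By the proof of Proposition 4.1, Step 3 is accomplished by minimizing $m_k$ on the box to accuracy $\mu_k/(16\kappa)$. The function $m_k$ is convex and Lipschitz continuous, and can be evaluated to any number of digits in polynomial time. The ellipsoid method minimizes such a function on a box in time polynomial in the data and the number of digits required [11, Sect. 4.3].

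Before termination, $\mu_k\ge\mu_0\sqrt{\varepsilon/n}$ and $\|x^k-x^0\|_\infty\le16\kappa\mu_0$. So the iterates can be kept on a fixed grid with polynomially many digits. Proposition 4.1 now gives exponent 1.

By Proposition 4.2, an algorithm of exponent $e<1$ finds $u_T$ in time $s^{O(1)}T^{e(1+\log_B2)}$. For large $B$ this contradicts (H). □

## 5 Conclusions

Assuming (H), we have determined the optimal exponent of the condition number for minimizing $\Psi_p$ in two classes of linear complementarity problems. Under the gradient inequality it is two. Semismoothness, almost smoothness, bounded level sets, a global error bound and a unique stationary point do not together allow a Newton method, or any other method, to improve on the exponent of steepest descent. Under row-wise nonsingularity it is one, and the improvement comes from the convexity of $\phi_p$. Both upper bounds and both reductions hold without (H).

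Two questions remain open. First, our lower bounds say nothing about P-matrices, for which a dependence on $\chi(M)$ better than linear may be possible. Second, condition (R) lets each row be evaluated at its own point. If only the generalized Jacobians at single points are assumed uniformly invertible, Proposition 4.2 still applies, but the proof of Proposition 4.1 does not.
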